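\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{thmA}{Theorem A}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sigS}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Limits to Data-Driven Approximation of Vapnik-Chervonenkis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adams and Nobel showed that a family of sets with finite Vapnik-Chervonenkis (VC) dimension has, under every probability measure, finite partitions with uniformly small boundaries. We ask whether such partitions can be found from a sample when the measure is unknown, and show that the answer changes between dimensions two and three. We construct a countable family of Borel sets with VC dimension three for which every measurable rule, randomized or not, fails at every sample size under some i.i.d.\ process. This happens even though partitions of size polynomial in $1/\epsilon$ exist under every measure. By contrast, each separable family of dimension at most two has an explicit rule that is consistent under every stationary ergodic process. The same threshold governs the estimation of brackets.
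\end{abstract}

\section{Introduction}

Let $(\X,\sigS)$ be a measurable space and let $\C\subseteq\sigS$. A finite set is shattered by $\C$ if each of its subsets is the trace of a member of $\C$. The VC dimension $\dim(\C)$ is the supremum of the sizes of the shattered sets \cite{VC71}. The family is \emph{separable} if all of its members are pointwise limits of sequences from one countable subfamily.

Say that $C$ \emph{cuts} $A$ if $A\cap C$ and $A\setminus C$ are both non-empty. A finite or countable measurable partition $\pi$ and a probability measure $\mu$ give rise to two boundaries of $C$,
\begin{align*}
\partial(C:\pi)&=\textstyle\bigcup\,\{A\in\pi:\ \mu(A\cap C)>0\text{ and }\mu(A\setminus C)>0\},\\
\partial^*(C:\pi)&=\textstyle\bigcup\,\{A\in\pi:\ C\text{ cuts }A\}.
\end{align*}
The first is the $\pi$-boundary of Adams and Nobel \cite{AN}, and it is contained in the second. For measurable sets $L\subseteq U$, the bracket $[L,U]$ consists of the sets lying between $L$ and $U$, and its width is $\mu(U\setminus L)$. We write $N_{[\,]}(\epsilon,\C,\mu)$ for the size of a smallest cover of $\C$ by brackets of width at most $\epsilon$. The results of \cite{AN} for sets may be summarized as follows.

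\begin{thmA}
Suppose that $\dim(\C)<\infty$, and let $\mu$ be a probability measure. For each $\epsilon>0$, some finite measurable partition $\pi$ satisfies $\sup_{C\in\C}\mu(\partial(C:\pi))\le\epsilon$. If $\C$ is also separable, then its bracketing numbers are finite, and the empirical measures $\mu_n$ of any stationary ergodic process with marginal $\mu$ satisfy $\sup_{C\in\C}|\mu_n(C)-\mu(C)|\to0$ almost surely.
\end{thmA}

The partition in Theorem A depends on $\mu$, and in statistical problems $\mu$ is seen only through a sample. A long sample determines the measures of all the sets in $\C$ to high accuracy, so one might expect it to determine a good partition as well.

A \emph{partitioning rule} is a sequence of jointly measurable maps $g_n:\X^n\times\X\times[0,1]\to\N$. Given observations $X_1,X_2,\ldots$ and an independent uniform variable $\xi$, it produces the partition $\pi_n$ of $\X$ into the level sets of $g_n(X_1,\ldots,X_n,\cdot\,,\xi)$. The rule is deterministic if it ignores $\xi$. It may be tailored to $\C$, its cells may have any shape, and there may be countably many of them. Our main result is that, for one VC class, no such rule works for all distributions.

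\begin{thm}\label{Main}
There is a countable family $\C$ of clopen subsets of a Polish space $\X$, with $\dim(\C)=3$, that has the following properties.
\begin{enumerate}
\item[(a)] For every Borel probability measure $\mu$ and every $0<\epsilon<1$, there is a Borel partition $\pi$ with at most $256\,\epsilon^{-67}$ cells such that $\sup_{C\in\C}\mu(\partial^*(C:\pi))\le\epsilon$. Moreover, $N_{[\,]}(\epsilon,\C,\mu)\le16\,\epsilon^{-34}$.
\item[(b)] For every Borel partitioning rule and every $0<\eta<1$, there is a Borel probability measure $\mu$ such that, if $X_1,X_2,\ldots$ are i.i.d.\ with law $\mu$, then with probability one
\[
\sup_{C\in\C}\mu(\partial(C:\pi_n))\ \ge\ 1-\eta\quad\text{for every }n\ge1 .
\]
\end{enumerate}
\end{thm}

We have not tried to optimize the exponents in (a). The bound $1-\eta$ in (b) cannot be replaced by $1$; see the remark that closes the paper. The next result shows that the dimension cannot be lowered, even if one uses the larger boundary and allows dependent observations.

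\begin{thm}\label{Two}
Let $(\X,\sigS)$ be any measurable space, and let $\C\subseteq\sigS$ be separable with $\dim(\C)\le2$. There is a deterministic partitioning rule, producing finite partitions, such that for every stationary ergodic process, with marginal $\mu$ say,
\[
\sup_{C\in\C}\mu(\partial^*(C:\pi_n))\to0\quad\text{almost surely.}
\]
\end{thm}

The closest earlier limitation on Theorem A concerns size. Using a construction of Alon, Haussler and Welzl \cite{AHW}, van Handel \cite[Proposition 1.7]{vH} exhibited a countable family of dimension two whose bracketing numbers grow as fast as one likes under a suitable measure. For halfspaces and related geometric families, on the other hand, there are polynomial bounds that do not depend on the measure \cite{BKMS,DGM}. Theorems \ref{Main} and \ref{Two} show that size and estimation are separate obstacles. In dimension two the partitions may have to be enormous, but they can be estimated. In dimension three they may be small, and yet no rule can find an adequate partition of any size.

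To our knowledge, consistent estimation of these partitions has not been studied before. Data-dependent partitions for density estimation and classification are treated by Lugosi and Nobel \cite{LN}, and the learning of brackets drawn from a prescribed class by Gangrade, Acar and Saligrama \cite{GAS}. Part (b) of Theorem \ref{Main} is similar in form to the negative results of Devroye and Gy\"orfi \cite{DG} for estimation in total variation, and of Adams and Nobel \cite{AN98} for density estimation from ergodic samples. Here, however, the sample is independent and the family of sets obeys a distribution-free uniform law of large numbers.

The measure in Theorem \ref{Main}(b) puts most of its mass on a Cantor set, and the rest on atoms that accumulate on it. A good partition has to separate the atoms from most of the Cantor set. We arrange that the rule is continuous along the atoms, so that it cannot do so. This step adapts the fusion argument behind Mycielski's theorem \cite{Myc}. The family must be rich enough to support the fusion, and sparse enough to have dimension three and satisfy (a). The proof of Theorem \ref{Two} starts from the weak limits of boundaries used in \cite{AN} and \cite{vH}. In those arguments the limit set is put back into the partition. A rule does not know the limit set, and we replace it by sets that each depend on a single observation.

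\subsection{Overview}

Section \ref{Brack} derives the threshold for the estimation of brackets from the two theorems. Section \ref{DimTwo} describes the rule for dimension two and proves Theorem \ref{Two}. Section \ref{Proof} contains the construction and the proof of Theorem \ref{Main}.

\section{Estimation of Brackets}\label{Brack}

A \emph{bracketing rule} for $\C$ assigns to each $n$ and each value of $(X_1,\ldots,X_n,\xi)$ a finite list of brackets $[L_i,U_i]$ covering $\C$. We require that the length of the list be measurable, and that the relations $y\in L_i$ and $y\in U_i$ be jointly measurable in $y$, the observations and $\xi$. Let $w_n$ be the largest width in the list.

\begin{cor}
If $\C$ is separable and $\dim(\C)\le2$, then some deterministic bracketing rule satisfies $w_n\to0$ almost surely under every stationary ergodic process. For the family of Theorem \ref{Main}, given any bracketing rule and any $0<\eta<1$, there is an i.i.d.\ process under which, almost surely, $w_n\ge1-\eta$ for all $n$.
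\end{cor}

\begin{pf}
For the second statement, let $\pi_n$ be the partition generated by all the $L_i$ and $U_i$. If $C\in[L_i,U_i]$, then $\partial(C:\pi_n)\subseteq U_i\setminus L_i$, and Theorem \ref{Main}(b) applies.

For the first statement, a finite union of brackets is closed under pointwise limits, so we may take $\C=\{C_1,C_2,\ldots\}$. Map $\X$ into $\{0,1\}^\N$ by $x\mapsto(I_{C_k}(x))_k$. On the closure of the image, the coordinate sets still have dimension at most two, because being shattered is an open condition on triples. Brackets pull back under this map, and ergodicity is preserved. We may therefore assume that $\X$ is compact metric and that each $C_k$ is clopen.

Use the rule of Theorem \ref{Two}. Place each $C_k$ between the union of the cells it contains and the union of the cells it meets. This gives finitely many brackets, of widths $\mu(\partial^*(C_k:\pi_n))$. It remains to check measurability. In the present setting the level sets of the map $g_n$ of Section \ref{DimTwo} are finite Boolean combinations of open subsets of $\X^{n+1}$, and so are $\sigma$-compact. The set of samples for which a given cell meets $C_k$, or meets $C_k^c$, is the projection of a $\sigma$-compact set, and is therefore Borel.
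\end{pf}

\section{Families of Dimension Two}\label{DimTwo}

In this section we prove Theorem \ref{Two}. If $\pi$ is finite and $C_k\to C$ pointwise, then $\partial^*(C:\pi)\subseteq\partial^*(C_k:\pi)$ for large $k$. We may thus assume that $\C$ is countable and non-empty.

\subsection{The Rule}

Let $\A=\{A_1,A_2,\ldots\}$ be the field generated by $\C$. For $B\in\A$ and $x\in\X$, let $R(B,x)$ be the set of points $y$ with the following property:
\begin{quote}
whenever $y\in A\in\A$ and $x\in A'\in\A$, some member of $\C$ cuts all three of the sets $A$, $A'$ and $B$.
\end{quote}
The pairs $(x,y)$ for which this fails form a countable union of rectangles $A'\times A$. Hence the relation $y\in R(B,x)$ is jointly measurable, and $R(B,x)\in\sigma(\C)$.

For $s\in\{0,1\}^n$, let $U_s$ and $L_s$ be the union and the intersection of the sets $C\in\C$ such that $I_C(X_i)=s_i$ for all $i\le n$. An empty intersection is taken to be $\X$. (The differences $U_s\setminus L_s$ are the regions of uncertainty used in active learning \cite{CAL}.) Let $\pi_n$ be the partition generated by
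\[
A_i\ \ (i\le n),\qquad R(A_i,X_j)\ \ (i,j\le n),\qquad U_s,\,L_s\ \ (s\in\{0,1\}^n).
\]
The map $g_n$ records which of these finitely many sets contain a given point. Replacing every member of $\C$ by its complement changes neither $\pi_n$ nor the dimension.

\subsection{Proof of Theorem \ref{Two}}

Fix a stationary ergodic process with marginal $\mu$ and empirical measures $\mu_n$. Consider the countably many measurable sets
\begin{equation}\label{Eset}
E=\{x\in A:\ \mu(B'\setminus R(B,x))<q\},\qquad A,B,B'\in\A,\quad q\in\mathbb{Q}.
\end{equation}
By Theorem A, almost surely $\mu_n\to\mu$ uniformly over the VC class $\{C\triangle C':C,C'\in\C\}$ and, for each such $E$, over the VC classes $\{E\cap C:C\in\C\}$ and $\{E\setminus C:C\in\C\}$. Fix a sample path with these properties, and suppose that the conclusion fails along it. We will find a shattered set of three points.

\medskip\noindent{\bf Passage to a limit.}
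There are $\eta>0$, an infinite set $N\subseteq\N$, and sets $D_n\in\C$ such that $G_n=\partial^*(D_n:\pi_n)$ has measure greater than $\eta$ for $n\in N$. From now on $n$ ranges over $N$. By Theorem A the family $\C$ is totally bounded in $L_1(\mu)$. After thinning $N$, we may assume that $\mu(D_n\triangle F)\to0$ for some $F\in\sigma(\C)$, and that $I_{G_n}$ converges weakly in $L_2(\X,\sigma(\C),\mu)$ to a function $h\ge0$. The set $W=\{h>0\}$ has positive measure. Passing to the family of complements if necessary, we may assume that $W_0=W\setminus F$ has positive measure.

Let $\B$ be the field generated by $\A$ and all the sets $R(A_i,X_j)$. We need two facts.
\begin{enumerate}
\item[(F1)] If $B\in\B$ and $\mu(B\cap W)>0$, then $D_n$ cuts $B$ for all large $n$.
\item[(F2)] If $V_1,\ldots,V_k\subseteq W_0$ have positive measure, then some $C\in\C$ satisfies $\mu(V_1\cap C)>0$ and $\mu(V_i\setminus C)>0$ for all $1\le i\le k$.
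\end{enumerate}
For (F1), note that $\mu(B\cap G_n)\to\int_Bh\,d\mu>0$. For large $n$ the set $B$ is a union of cells of $\pi_n$, so it contains a cell cut by $D_n$.

For (F2), let $\delta=\min_i\mu(V_i)$, and let $U$ be the union of the sets $C\in\C$ with $\mu(C\setminus F)<\delta$. For large $n$ we have $\mu(D_n\triangle F)<\delta/2$, and every $C\in\C$ that agrees with $D_n$ on $X_1,\ldots,X_n$ satisfies $\mu(C\triangle D_n)<\delta/2$. If $s$ is the pattern of $D_n$ on these observations, it follows that $U_s\subseteq U$. Also $G_n\subseteq U_s$, since $U_s$ contains $D_n$ and is a union of cells. Thus $\int_{U^c}h\,d\mu=0$, and $U$ contains almost all of $W$. One of the countably many sets $C$ making up $U$ therefore meets $V_1$ in positive measure. It satisfies $\mu(V_i\cap C)\le\mu(C\setminus F)<\delta$ for every $i$, which proves (F2).

\medskip\noindent{\bf Construction of four sets.}
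Call $A\in\A$ \emph{large} if $\mu(A\cap W_0)>0$. Given sets $P_1,\ldots,P_4$, say that $I\subseteq\{1,2,3,4\}$ is \emph{realized} if some member of $\C$ contains $P_i$ for $i\in I$ and is disjoint from $P_i$ for $i\notin I$. This property persists when the $P_i$ shrink. We claim that there are large sets $P_1,\ldots,P_4$ that realize
\begin{equation}\label{patterns}
\{1,2,3,4\},\quad\{1,2\},\quad\{3,4\},\quad\{1\},\ \{2\},\ \{3\},\ \{4\},\quad\emptyset .
\end{equation}
By (F2) some member of $\C$ is large. Start with all four sets equal to it. Apply (F2) to $P_1\cap W_0$ and $P_3\cap W_0$, intersect $P_1=P_2$ with the resulting set $C$, and remove $C$ from $P_3=P_4$. This realizes $\{1,2\}$, and exchanging the roles of the two pairs realizes $\{3,4\}$. Next, for each $i$ in turn, apply (F2) to all four sets $P_j\cap W_0$, with the $i$th listed first. Intersect $P_i$ with $C$ and remove $C$ from the others. Finally, apply (F2) once more and remove $C$ from all four. The sets stay large throughout, and they end up pairwise disjoint.

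\medskip\noindent{\bf Choice of an observation.}
Let $Z$ be the set of points $x$ such that every member of $\A$ containing $x$ is large. As $\A$ is countable, $\mu(W_0\setminus Z)=0$. By (F1),
\begin{equation}\label{ZR}
Z\subseteq R(P_2,x)\quad\text{for every }x\in Z .
\end{equation}
Put $V=P_3\cap W_0$ and choose a rational $0<q<\mu(V)/2$. Since $V\in\sigma(\A)$, there is $B'\in\A$ with $\mu(B'\triangle V)<q$. The set
\[
E=\{x\in P_4:\ \mu(B'\setminus R(P_2,x))<q\}
\]
is of the form (\ref{Eset}). By (\ref{ZR}) it contains $P_4\cap Z$, so $\mu(E\setminus F)>0$. For every $x\in E$ we have $\mu(V\setminus R(P_2,x))<2q<\mu(V)$, and hence
\begin{equation}\label{pos}
\mu(P_3\cap R(P_2,x)\cap W)>0 .
\end{equation}

Choose $m$ such that $|\mu_m(E\setminus C)-\mu(E\setminus C)|<\mu(E\setminus F)/2$ for all $C\in\C$. Then for all large $n$, one of $X_1,\ldots,X_m$ lies in $E\setminus D_n$. By (F1) and (\ref{pos}), for all large $n$ the set $D_n$ also cuts $P_1$ and each of the finitely many sets $P_3\cap R(P_2,X_j)$ with $j\le m$ and $X_j\in E$. Fix such an $n$ and write $D=D_n$. We obtain points
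\[
x\in P_4\setminus D,\qquad y\in P_3\cap D\cap R(P_2,x),\qquad a\in P_1\cap D .
\]

\medskip\noindent{\bf A shattered triple.}
By the definition of $R(P_2,x)$, some $D'\in\C$ cuts each of $P_3\cap D$, $P_4\setminus D$ and $P_2$. Choose
\[
b\in P_3\cap D\cap D',\quad b'\in(P_3\cap D)\setminus D',\quad e\in(P_4\cap D')\setminus D,\quad d\in P_2\cap D' .
\]
Suppose first that some $c\in P_1\cup P_2$ lies in $D\cap D'$. From the triple $\{c,b',e\}$, the set $D$ selects $\{c,b'\}$, the set $D'$ selects $\{c,e\}$, and the sets realizing (\ref{patterns}) select the other six subsets.

If there is no such $c$, then $a\notin D'$ and $d\notin D$. From the triple $\{a,d,b\}$, the set $D$ selects $\{a,b\}$, the set $D'$ selects $\{d,b\}$, and (\ref{patterns}) again supplies the other six subsets. In both cases $\dim(\C)\ge3$, a contradiction. \hfill$\Box$

\section{Proof of the Main Theorem}\label{Proof}

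\subsection{Construction of the Family}

We build a rooted tree with countable levels $V_0,V_1,\ldots$ and parent map $p$. Each level $V_j$ with $j\ge1$ will be partitioned into finite \emph{blocks}, and certain finite subsets of each level will be called \emph{admissible}. A vertex counts as one of its own ancestors. A block is \emph{active} on a set $S\subseteq V_j$ if at least two of its members are ancestors of elements of $S$. The set $S$ is \emph{tame} if none of its elements has ancestors in two different blocks that are active on $S$. Subsets of tame sets are tame.

The level $V_0$ consists of the root, and both of its subsets are admissible. Given the levels up to $j-1$, we build $V_j$ in steps $r=1,2,\ldots$. Step $r$ creates a block $B_r$ and a finite set $K_r$, called a \emph{bag}. We start with $K_0=\emptyset$.

A \emph{request} is a pair $(\sigma,Q)$, where $\sigma$ is a subset of an existing bag of level $j$ and $Q$ is a non-empty finite subset of $V_{j-1}$. To serve it at step $r$, create one new child of each vertex of $Q$, let $B_r$ be the set of these children, and put $K_r=\sigma\cup B_r$. The request is \emph{valid} if $p(\sigma)\cup Q$ is admissible and the resulting bag is tame. Validity does not depend on the step at which the request is served, and every request $(\emptyset,\{u\})$ is valid. We serve only valid requests, and by dovetailing we serve each of them infinitely often. Finally, $V_j=\bigcup_rB_r$, and the admissible subsets of $V_j$ are the subsets of the bags.

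By construction, blocks are admissible, admissible sets are tame, and $p$ maps admissible sets to admissible sets. Let $\X$ be the set of infinite branches $x=(x(0),x(1),\ldots)$. It is closed in the product of the discrete spaces $V_j$, and so is Polish. For $S\subseteq V_j$ write $[S]=\{x:x(j)\in S\}$, and abbreviate $[\{v\}]$ to $[v]$. Define
\[
\C=\{[B]:\ B\text{ is a block}\}.
\]
Two branches are \emph{linked at level $i$} if they pass through distinct members of one block of level $i$. We use the same term for two vertices of a common level whose ancestors at level $i$ are distinct members of one block.

\begin{lem}\label{Dim}
Two branches are linked at no more than one level, and $\dim(\C)\le3$.
\end{lem}

\begin{pf}
Suppose that $x$ and $y$ are linked by blocks $B'$ and $B$ at levels $i<j$. Both blocks are active on $B$, and $x(j)$ has an ancestor in each. This is impossible, since $B$ is tame.

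Given four distinct branches, let $i$ be the first level at which they do not all agree. Name them $x,y,z,w$ so that $x(i)\ne y(i)$. A member of $\C$ of level less than $i$ contains all four or none. Hence sets selecting $\{x,y,z\}$ and $\{x,y,w\}$ would come from two different blocks, each linking $x$ and $y$. There is at most one such block.
\end{pf}

Once part (b) is proved, Theorem \ref{Two} shows that the dimension is exactly three.

\subsection{Proof of Part (a)}

\begin{lem}\label{Eight}
For every Borel probability measure $\mu$ on $\X$, there is a list of at most eight Borel sets, each of measure at least $1/12$, such that no member of $\C$ cuts all of them.
\end{lem}

\begin{pf}
Let $\ell\ge1$ be the first level at which every admissible set $S$ has $\mu([S])\le1/4$, with $\ell=\infty$ if there is no such level. Call a block \emph{early} if its level is less than $\ell$, and \emph{late} otherwise. We find six sets for the early blocks and two for the late ones.

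\medskip\noindent{\bf Early blocks.}
We first find a Borel set $T$ with $\mu(T)\ge1/4$ such that, for each $i<\ell$, all finite subsets of $\{x(i):x\in T\}$ are admissible. If $\ell$ is finite, take $T=[S]$ for an admissible $S\subseteq V_{\ell-1}$ with $\mu([S])>1/4$.

If $\ell=\infty$, choose admissible sets $S_j\subseteq V_j$ with $\mu([S_j])>1/4$. Pass to a subsequence along which, for each vertex $v$, the statement ``$v$ is an ancestor of an element of $S_j$'' is eventually true or eventually false. Let $T_i$ be the set of $v\in V_i$ for which it is eventually true. Finite subsets of $T_i$ are admissible, and $p(T_{i+1})\subseteq T_i$. Dominated convergence on the countable set $V_i$ gives $\mu([T_i])\ge1/4$. Thus $T=\bigcap_i[T_i]$ has the required properties.

Call an early block $B$ \emph{spread} if $T$ meets $[v]$ for at least two vertices $v\in B$. The sets $[B]\cap T$ with $B$ spread are pairwise disjoint. Indeed, suppose that $x\in T$ passes through two spread blocks. Choose $y,z\in T$ passing through another member of the first and of the second block, respectively. At the larger of the two levels, the vertices of $x,y,z$ form an admissible set that is not tame, a contradiction. Hence there is a Borel map $\psi_1:T\to\mathbb{R}$ that has each of these sets as a level set.

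If $B$ is early and not spread, then $[B]\cap T=[v]\cap T$ for some vertex $v$. Assign a non-degenerate compact interval $I_v$ to each vertex, so that the children of $v$ receive disjoint subintervals of $I_v$. For $x\in T$, let $\psi_2(x)$ be the limit of the left endpoints of the intervals $I_{x(j)}$. Then $\psi_2^{-1}(I_v)=[v]\cap T$.

For every early block $B$, therefore, $[B]\cap T$ is the preimage of an interval under $\psi_1$ or $\psi_2$. For each of these two maps $\psi$, let $t_1\le t_2$ be its quantiles of orders $1/3$ and $2/3$ under $\mu(\cdot\mid T)$. The three subsets
\[
\{\psi\le t_1\},\qquad\{t_1\le\psi\le t_2\},\qquad\{\psi\ge t_2\}
\]
of $T$ each have measure at least $1/12$. If the preimage of an interval meets the first and the third, then it contains the second. So no early block gives a set that cuts all six.

\medskip\noindent{\bf Late blocks.}
Here $\ell$ is finite, and $B_r,K_r$ denote the blocks and bags of level $\ell$. The ancestors in $V_\ell$ of a late block $B$ form an admissible set, so $[B]\subseteq[K_r]$ for some $r$. It suffices to find two sets of measure at least $1/8$ such that no $[K_r]$ meets both. We use the standard separator argument for tree decompositions \cite{RS}.

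Make the steps $0,1,2,\ldots$ into a tree rooted at $0$, by joining each $r\ge1$ to one earlier step whose bag contains the set $\sigma$ used at step $r$. The steps whose bags contain a given vertex form a connected set, which includes the step that created the vertex. Give step $r\ge1$ the weight $\mu([B_r])$, and step $0$ the weight zero. The weights sum to one. The steps whose subtrees have weight greater than $1/2$ form a path from the root. This path is finite, because the subtrees along an infinite path decrease to the empty set. Let $c$ be its last step. Each component $\Gamma$ left by deleting $c$ has weight at most $1/2$. Put
\[
U_\Gamma=\bigcup_{r\in\Gamma}[B_r\setminus K_c].
\]
These sets are disjoint and have measure at most $1/2$ each. Their union is $\X\setminus[K_c]$, which has measure at least $3/4$. By connectedness, a vertex of $K_r\setminus K_c$ was created in the component containing $r$. Hence each $[K_r]$ meets at most one $U_\Gamma$.

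List the sets $U_\Gamma$, beginning with one of measure at least $1/8$ if there is one. The shortest initial segment of total measure at least $1/8$ has total measure at most $1/2$. Its union and the union of the remaining sets $U_\Gamma$ are the two sets we need.
\end{pf}

We now iterate, as one does in building a partition tree \cite{AHW}. Start from the trivial partition. In each round, refine every cell $A$ of positive measure by the sets that Lemma \ref{Eight} provides for $\mu(\cdot\mid A)$. A set $C\in\C$ cuts no new cell inside $A$ unless it cuts $A$, and in that case the new cells it cuts inside $A$ have total measure at most $\frac{11}{12}\mu(A)$. After $k=\lceil12\ln(1/\epsilon)\rceil$ rounds, every $\partial^*(C:\pi)$ has measure at most $(11/12)^k\le\epsilon$. The number of cells is at most $256^k\le256\,\epsilon^{-67}$.

For brackets, start from $[\emptyset,\X]$. In each round, consider every bracket $[L,U]$ for which $A=U\setminus L$ has positive measure. Replace it by the brackets
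\[
[L\cup(A\cap S),\,U]\quad\text{and}\quad[L,\,U\setminus(A\cap S)],
\]
where $S$ ranges over the sets provided for $\mu(\cdot\mid A)$. These cover $\C\cap[L,U]$ and have width at most $\frac{11}{12}\mu(A)$. After $k$ rounds there are at most $16^k\le16\,\epsilon^{-34}$ brackets, each of width at most $\epsilon$. This proves (a).

\subsection{Proof of Part (b)}

We begin with the extension property of admissible sets.

\begin{lem}\label{Ext}
Let $\sigma\subseteq V_{j+1}$ be admissible, with at most one element in each block. Let $u\in V_j$ be such that $p(\sigma)\cup\{u\}$ is admissible. Then $u$ has a child $v\notin\sigma$ such that $\{v\}$ is a block and $\sigma\cup\{v\}$ is admissible.
\end{lem}

\begin{pf}
No block of level $j+1$ is active on the bag that results from the request $(\sigma,\{u\})$. The blocks active on it are therefore those active on the tame set $p(\sigma)\cup\{u\}$. So the request is valid, and it is served.
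\end{pf}

A \emph{configuration} is a finite family $\mathbf{u}=(u_a)$ of distinct labeled vertices forming an admissible set. A \emph{lift} of $\mathbf{u}$ is a configuration $(v_a)$ with $p(v_a)=u_a$ that has at most one vertex in each block. An \emph{extension} is the result of finitely many successive lifts. Extensions create no new links. Repeated use of Lemma \ref{Ext} shows that every configuration has a lift, and that
\begin{equation}\label{complete}
\text{every extension of a subfamily of $\mathbf{u}$ is part of an extension of $\mathbf{u}$.}
\end{equation}

The \emph{link pattern} $\lambda$ of a $k$-tuple of branches, or of vertices of one level, records for each pair the level at which it is linked, or that it is not linked. There are countably many patterns. Let $Y_\lambda\subseteq\X^k$ be the set of tuples with pattern $\lambda$ whose vertices form an admissible set at every level. The set $Y_\lambda$ is closed, and hence Polish.

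For an ordered configuration $\mathbf{u}$ with pattern $\lambda$, let $Y(\mathbf{u})$ be the set of tuples in $Y_\lambda$ passing through $\mathbf{u}$. It is open in $Y_\lambda$, and it is non-empty because lifts exist. At each later level, a tuple in $Y(\mathbf{u})$ passes through an extension $\mathbf{v}$ of $\mathbf{u}$, and these sets $Y(\mathbf{v})$ form a neighborhood base at the tuple. Consequently,
\begin{equation}\label{dense}
\text{if $O$ is dense and open in $Y_\lambda$, then $Y(\mathbf{v})\subseteq O$ for some extension $\mathbf{v}$ of $\mathbf{u}$.}
\end{equation}

\medskip\noindent{\bf Continuity of the rule.}
Fix a Borel partitioning rule $(g_n)$. Let $M$ be the space of measurable maps $[0,1]\to\N$, modulo null sets. Take the distance between two maps to be the Lebesgue measure of the set on which they differ. Then $M$ is a separable metric space. For $n\ge1$, $k\ge2$ and $\iota:\{1,\ldots,n\}\to\{1,\ldots,k-1\}$, define $F_{n,k,\iota}:\X^k\to M$ by
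\[
F_{n,k,\iota}(x_1,\ldots,x_k)=g_n(x_{\iota(1)},\ldots,x_{\iota(n)},x_k,\cdot\,).
\]
The map $\iota$ allows for repeated observations. By Fubini's theorem, the distance from $F_{n,k,\iota}$ to any fixed element of $M$ is a Borel function, so $F_{n,k,\iota}$ is Borel.

A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set \cite[Theorem 8.38]{Kec}. Hence for each pattern $\lambda$ on $k\ge2$ indices there are dense open sets $O_{\lambda,1}\supseteq O_{\lambda,2}\supseteq\cdots$ in $Y_\lambda$ such that every $F_{n,k,\iota}$ has a continuous restriction to
\[
H_\lambda=\bigcap_{t\ge1}O_{\lambda,t}.
\]

\medskip\noindent{\bf The stages.}
We construct configurations $\mathbf{u}_0,\mathbf{u}_1,\ldots$ at increasing levels. The configuration $\mathbf{u}_t$ has a \emph{main} label $s$ for each binary string of length $t$, and an \emph{auxiliary} label $s^*$ for each string with $1\le|s|\le t$. We maintain the following condition:
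\begin{quote}
(L) two distinct vertices of the configuration are linked if and only if their labels are auxiliary and of equal length.
\end{quote}
The configuration $\mathbf{u}_0$ is the root, labeled by the empty string. Stage $t\ge1$ has three parts.

\emph{Splitting.} Take a lift of $\mathbf{u}_{t-1}$. Using Lemma \ref{Ext}, add a second child of each main vertex of $\mathbf{u}_{t-1}$, one at a time. The two children of the vertex labeled $s$ receive the labels $s0$ and $s1$. Condition (L) still holds. Let $S$ be the resulting admissible set, and let $Q\subseteq S$ be its set of main vertices.

\emph{Adding a block.} Let $\sigma$ be a lift of $S$, with the inherited labels. We claim that the request $(\sigma,Q)$ is valid. Certainly $p(\sigma)\cup Q=S$ is admissible. If $B$ denotes the new block, then the blocks active on $\sigma\cup B$ are $B$ and the blocks active on $S$. An element of $\sigma$ is not in $B$, and it has an ancestor in at most one of the other active blocks because $S$ is tame. An element of $B$ has an ancestor in none of the other active blocks, because by (L) its parent is linked to no element of $S$. This proves the claim.

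Let $B^t$ be a block created by this request. Give the label $s^*$ to its member whose parent is labeled $s$. Then $\sigma\cup B^t$ is a configuration satisfying (L).

\emph{Extending.} Consider in turn the finitely many ordered tuples of at least two distinct labels. For each one, use (\ref{dense}) and (\ref{complete}) to extend the whole configuration so that the corresponding subfamily $\mathbf{v}$, with pattern $\lambda$, satisfies
\begin{equation}\label{generic}
Y(\mathbf{v})\subseteq O_{\lambda,t}.
\end{equation}
Further extensions preserve (\ref{generic}) and (L). The final configuration is $\mathbf{u}_t$.

\medskip\noindent{\bf Construction of the measure.}
For $\omega\in\{0,1\}^\N$, let $\varphi(\omega)$ be the branch through the vertices labeled by the initial segments $\omega|t$. For a non-empty string $s$, let $z_s$ be the branch through the vertices labeled $s^*$. The map $\varphi$ is continuous, and all these branches are distinct. Let $P$ be the set of all of them, and put $C_t=[B^t]\in\C$. We record three properties.
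\begin{enumerate}
\item[(P1)] For every $\omega$ and $t\ge1$ we have $z_{\omega|t}\in C_t$ and $\varphi(\omega)\notin C_t$. Moreover, $z_{\omega|t}\to\varphi(\omega)$ as $t\to\infty$.
\item[(P2)] The only linked pairs in $P$ are the pairs $z_s,z_{s'}$ with $s\ne s'$ and $|s|=|s'|$.
\item[(P3)] A tuple of at least two distinct points of $P$, with link pattern $\lambda$, belongs to $H_\lambda$.
\end{enumerate}
Property (P1) holds because $z_{\omega|t}$ and $\varphi(\omega)$ agree at all levels before that of $B^t$, where the first enters $B^t$ and the second does not. Property (P2) follows from (L). For (P3), observe that for all large $t$ the tuple passes through a subfamily $\mathbf{v}$ of $\mathbf{u}_t$ with distinct labels and pattern $\lambda$. Its vertices are thus admissible at every level, and (\ref{generic}) places it in $O_{\lambda,t}$ for all large $t$.

Let $\beta$ be the fair coin-tossing measure on $\{0,1\}^\N$, and let $\nu$ be its image under $\varphi$. Define the probability measure
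\[
\mu=(1-\eta)\,\nu+\eta\sum_{|s|\ge1}4^{-|s|}\,\delta_{z_s}.
\]
It is carried by $P$.

\medskip\noindent{\bf Failure of the rule.}
Fix $n$ and any sample $\mathbf{x}\in P^n$. Let $x_1,\ldots,x_{k-1}$ be its distinct entries, and let $\omega$ be such that $\varphi(\omega)$ is not among them. Suppose that $t$ exceeds the length of every $s$ for which $z_s$ occurs in $\mathbf{x}$. By (P2), the tuples
\[
(x_1,\ldots,x_{k-1},z_{\omega|t})\quad\text{and}\quad(x_1,\ldots,x_{k-1},\varphi(\omega))
\]
have the same link pattern $\lambda$, and by (P3) both lie in $H_\lambda$. By (P1) the first converges to the second as $t\to\infty$. Continuity on $H_\lambda$ gives
\begin{equation}\label{conv}
g_n(\mathbf{x},z_{\omega|t},\cdot\,)\to g_n(\mathbf{x},\varphi(\omega),\cdot\,)\quad\text{in }M .
\end{equation}
Define
\[
e_t(\xi)=\beta\{\omega:\ g_n(\mathbf{x},z_{\omega|t},\xi)\ne g_n(\mathbf{x},\varphi(\omega),\xi)\}.
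\]
Since (\ref{conv}) holds for all but finitely many $\omega$, Fubini's theorem and bounded convergence give $\int_0^1e_t(\xi)\,d\xi\to0$. Hence $\inf_te_t(\xi)=0$ for almost every $\xi$.

Fix such a $\xi$, and let $\pi_n$ be the resulting partition. It has countably many cells, so for $\beta$-almost every $\omega$ the cell $A$ containing $\varphi(\omega)$ has $\nu(A)>0$. As $\nu(C_t)=0$, this cell satisfies $\mu(A\setminus C_t)>0$. If it also contains the atom $z_{\omega|t}$, then $\mu(A\cap C_t)>0$, and $A$ belongs to the boundary of $C_t$. Therefore
\[
\mu(\partial(C_t:\pi_n))\ \ge\ (1-\eta)\,(1-e_t(\xi)),
\]
and the supremum over $t$ is at least $1-\eta$.

The quantity $\sup_{C\in\C}\mu(\partial(C:\pi_n))$ is measurable in $(\mathbf{x},\xi)$, and the sample lies in $P^n$ almost surely. By Fubini's theorem the bound holds with probability one for each $n$, and hence for all $n$ at once. This completes the proof of Theorem \ref{Main}. \hfill$\Box$

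\medskip\noindent{\bf Remark:}
Independence of the observations played no role in the last argument. The conclusion of (b) holds for every process, independent of $\xi$, whose one-dimensional marginals equal $\mu$.

On the other hand, no countable VC class $\{C_1,C_2,\ldots\}$ satisfies (b) with $\eta=0$. Consider the rule that ignores the data and lets $\pi_n$ be generated by $C_1,\ldots,C_n$. If the supremum in (b) were $1$ for all $n$, then for each $n$ some member of the class would split every non-null cell of $\pi_n$ into two non-null parts. By induction the class would contain, for every $k$, some $k$ sets generating $2^k$ non-null cells. A family with this property has infinite VC dimension \cite{Ass}.

\end{document}
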